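# Nearest Neighbor Forecasting with a Growing Embedding Dimension: Counterexamples and Consistency by Averaging over Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate $k$-nearest neighbor forecast uses the last $d$ observations, so in general it can approach the optimal forecast only if $d$ grows with the sample size $n$. We show that the fixed-$d$ theory does not extend to this case. For every $d_n\to\infty$ with $d_n\log d_n=o(\log n)$, however slow, the forecast with uniform weights and the usual number of neighbors is inconsistent for some rapidly $\phi$-mixing series with analytic densities. With exponential weights of a suitable bandwidth $r_n$, however, the plain average of the forecasts of dimensions $1,\dots,d_n$ is consistent whenever $d_n\to\infty$ and $d_n=o(\log n)$. This holds for every stationary series in $[0,1]$ with finite entropy rate, without mixing or smoothness. When $d_n=O(\log(1/r_n))$, we determine exactly how much averaging these weights need: the average over the $W_n$ largest dimensions is consistent for all such series if and only if $d_n=O(W_n)$.

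**Keywords:** Multivariate $k$-nearest neighbor - Embedding dimension - Forecast averaging - Mixing time series - Entropy rate - Riesz products.

## 1 Introduction

A forecaster who compares the present with similar past episodes has to decide how long an episode is. Short episodes miss persistence and seasonality, and long ones have few close precedents. It is natural to lengthen them as data accumulate.

In the $k$-nearest neighbor ($k$-NN) method this length is the embedding dimension $d$. Following Stone (1977) and Yakowitz (1987), Guégan and Rakotomarolahy (2009) state a rate of convergence and a central limit theorem for fixed $d$, for $\phi$-mixing series with smooth densities. Their application uses large dimensions and exponential weights, and they leave the choice of dimension and weights open. We ask how far consistency, the weakest consequence of their theorem, extends when $d$ grows.

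It does not extend to a single prescribed dimension, even one that grows very slowly. In our example, along a subsequence, the mean squared error is almost twice that of a constant forecast. For exponential weights and finite entropy rate, on the other hand, we prove that only a vanishing proportion of the dimensions can be bad. Averaging over a fixed proportion of them therefore restores consistency. When the dimension is at most of the order of the logarithm of the inverse bandwidth, no shorter range of consecutive dimensions suffices.

The closest results on growing dimensions are those of Linton and Sancetta (2009) and Hong and Linton (2016). They treat kernel estimates under continuity conditions on the dependence on the infinite past, which we do not assume. Other methods are known to be consistent for all bounded stationary ergodic series. Morvai, Yakowitz and Algoet (1997) match quantized patterns exactly. Biau *et al.* (2010) weight an infinite array of kernel or $k$-NN forecasts by their past performance, and control the time-averaged loss. Our forecast uses Euclidean distances, one deterministic bandwidth and equal weights on the dimensions.

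For independent data, $k$-NN can fail in infinite dimension; see Preiss (1979), Cérou and Guyader (2006) and, for recent work in metric spaces, Györfi *et al.* (2026). There the response can be chosen freely once the design is given. In a time series each response is a coordinate of the next design vector. This constraint is the main obstacle in our construction, and it is also the reason why averaging works.

We borrow several ideas. The passage from logarithmic loss to averaged prediction error is due to Barron (1987) and Ryabko (1988). The tendency of neighbors to be atypical in high dimension is known as hubness (Newman *et al.*, 1983; Radovanović *et al.*, 2010). We treat balls by exponential tilting, as in Dembo and Kontoyiannis (2002), and our densities are variants of Riesz products (Zygmund, 1959).

Section 2 states the results, Section 3 describes the examples and Section 4 concludes. The proofs are in the Appendix.

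## 2 Forecasting with a Growing Embedding Dimension

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with values in $[0,1]$, and let $\mathcal F_t=\sigma(X_s,s\le t)$. We observe $X_1,\dots,X_n$. For a dimension $d$, put $\underline X_t=(X_{t-d+1},\dots,X_t)$. We write $h_d$ for its density, $f_d(y\mid x)$ for the conditional density of $X_{t+1}$ given $\underline X_t=x$, and $m_d(x)$ for the conditional mean.

Order $\underline X_d,\dots,\underline X_{n-1}$ by Euclidean distance to $\underline X_n$, breaking ties by time. With $k=k(n,d)$ neighbors and nonnegative weights of sum one, the forecast and its average over $W_n\le d_n$ dimensions are

$$m_{n,d}=\sum_{i=1}^k w_iX_{(i)+1},\qquad \bar m_n=\frac1{W_n}\sum_{d_n-W_n<d\le d_n}m_{n,d}. \tag{2.1}$$

The usual forecast has $W_n=1$. We call $\bar m_n$ *consistent* if $E(\bar m_n-E[X_{n+1}\mid\mathcal F_n])^2\to0$.

Throughout, $d_n\to\infty$, $r_n\to0$, and $d_n,W_n,r_n,k(n,d)$ are deterministic. We consider two types of weights with bandwidth $r_n$.

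1. **Comparable weights.** They may depend on the data. For a constant $\gamma\ge1$ and all dimensions in (2.1),
$$w_1\ge\dots\ge w_k,\qquad kw_1\le\gamma,\qquad r_n/\gamma\le(k/n)^{1/d}\le\gamma r_n,$$
and $\min_d k(n,d)/d_n\to\infty$. Uniform weights are the main example. If $W_n=1$, one may simply define $r_n=(k/n)^{1/d_n}$.

2. **Exponential weights.** Here $w_i$ is proportional to $\exp(-\|\underline X_n-\underline X_{(i)}\|^2/2r_n^2)$. We assume that, for some $\lambda_n\to\infty$,
$$nr_n^{d_n+1}\ge1,\qquad k(n,d)\ge\min\{n-d,\ n(\lambda_nr_n)^d\}. \tag{2.2}$$
Such a bandwidth exists exactly when $d_n=o(\log n)$.

Let $I$ be the Kullback–Leibler divergence of the law of $((X_t)_{t\le0},X_1)$ from the product of the law of $(X_t)_{t\le 0}$ and Lebesgue measure on $[0,1]$. The series has *finite entropy rate* if $I<\infty$. Since $I=\lim_dE\log f_d(X_1\mid\underline X_0)$, this holds when the $f_d$ are bounded uniformly in $d$.

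**Theorem 2.1.** *Assume that the series has finite entropy rate and that the weights are exponential for all $d\le d_n$. Then*

$$\frac1{d_n}\sum_{d=1}^{d_n}E\big(m_{n,d}-E[X_{n+1}\mid\mathcal F_n]\big)^2\to0. \tag{2.3}$$

*In particular, $\bar m_n$ is consistent if $d_n=O(W_n)$.*

For the lower bound, call a stationary series *regular* if:

- (i) it is $\phi$-mixing, with $\phi(j)=O(j^{-q})$ for every $q$;
- (ii) $X_t$ is uniform on $[0,1]$ and each $h_d$ is a positive trigonometric polynomial on $[0,1]^d$;
- (iii) all the $f_d$ lie between two positive constants independent of $d$.

A regular series has finite entropy rate. On its support, it satisfies assumptions (i)–(iii) of Theorem 2.1 of Guégan and Rakotomarolahy (2009) for every dimension and every order of smoothness. The constant forecast $1/2$ has mean squared error $1/12$.

**Theorem 2.2.** *Let the weights be comparable or exponential, and assume that*

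$$\liminf_{n\to\infty}\frac{W_n+\log d_n}{\min\{d_n,\log(1/r_n)\}}=0. \tag{2.4}$$

*For every $\varepsilon>0$ there is a regular series such that*

$$\limsup_{n\to\infty}E(X_{n+1}-\bar m_n)^2\ge\frac16-\varepsilon.$$

The two theorems give an exact criterion.

**Corollary 2.1.** *Let the weights be exponential and $d_n=O(\log(1/r_n))$. The following are equivalent:*

1. *$\bar m_n$ is consistent for every stationary series in $[0,1]$ with finite entropy rate;*
2. *$\bar m_n$ is consistent for every regular series;*
3. *$d_n=O(W_n)$.*

For the classical bandwidth $r_n=n^{-1/(2p+d_n)}$ with $p\ge1$, this covers all $d_n=O(\sqrt{\log n})$. For the number of neighbors used by Guégan and Rakotomarolahy we obtain the following.

**Corollary 2.2.** *Let $p\ge1$, $d_n\to\infty$, $d_n\log d_n=o(\log n)$ and $k=\lfloor n^{2p/(2p+d_n)}\rfloor$. For any nonincreasing weights with $kw_1$ bounded, $m_{n,d_n}$ is inconsistent for some regular series.*

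Finally, mixing and smoothness cannot replace the entropy assumption in Theorem 2.1.

**Proposition 2.1.** *Let the weights be exponential with $k=n-d$, and let $\log d_n=o(\log(1/r_n))$. There is a stationary 1-dependent series satisfying (ii) for which $\bar m_n$ is inconsistent for every choice of $(W_n)$.*

## 3 Example: A Series with Hidden Seasonality

Fix a positive trigonometric polynomial $\kappa$ of period 1, mean 1 and degree $\nu\ge1$, and an integer $A\ge1$. Put

$$\Lambda=\frac{\max\kappa}{\min\kappa},\qquad g(\theta)=\int_0^1y\,\kappa(y-\theta)\,dy,\qquad V=\int_0^1\big(g(\theta)-\tfrac12\big)^2d\theta.$$

The function $g$ has mean $1/2$ and degree at most $\nu$. As $\kappa$ approaches the Dirac mass at zero, $V\to1/12$.

The series is built from finitely or infinitely many levels $l=1,2,\dots$. Level $l$ has an amplitude $\eta_l\in(0,1/20]$, a threshold $\tau_l$, and positive integers with $N_l+M_l<L_l<M_{l+1}$. Define

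$$u_{l,t}=\omega_lx_t+\sum_{i=1}^{M_l}a_{l,i}x_{t-i},\qquad \theta_{l,t}=\sum_{i\in\{1,\dots,N_l+M_l\}\cup\{L_l\}}b_{l,i}x_{t-i}.$$

The integer frequencies are listed as follows: first $1$, then, level by level, the $b_{l,i}$, the $a_{l,i}$ and $\omega_l$. Give multiplicity $\nu$ to $1$, multiplicity $2\nu$ to each $b_{l,i}$, and multiplicity $N_l+1$ to each $a_{l,i}$ and to $\omega_l$. We require each frequency after the first to be a multiple of $A$ that exceeds the sum of the preceding ones, counted with multiplicity. This gives the following property.

**(S)** No nontrivial integer combination of the frequencies vanishes if the absolute values of its coefficients are at most the multiplicities.

Let $H_{l,t}$ be the probability that $\xi_1+\dots+\xi_{N_l}\ge\tau_lN_l$, for independent signs $\xi_i=\pm1$ with means $\cos2\pi u_{l,t-i}$. It is a multilinear function of these cosines. Put $G_{l,t}=H_{l,t}\prod_{j<l}(1-H_{j,t})$, so that $\sum_lG_{l,t}\le1$. We use two kinds of terms:

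- the *ripple* $\eta_l\cos2\pi u_{l,t}$, with support $[t-M_l,t]$;
- the *switch* $G_{l,t}\,(\kappa(x_t-\theta_{l,t})-1)$, with support $\{t-L_l\}\cup[t-N_l-M_l,t]$.

For finite $T\subset\mathbb Z$, set

$$h_T=\prod_{t\in T}f^T_t,\qquad f^T_t=\prod_l(1+\eta_l\cos2\pi u_{l,t})\cdot\Big(1+\sum_lG_{l,t}\big(\kappa(x_t-\theta_{l,t})-1\big)\Big), \tag{3.1}$$

keeping only the terms whose support lies in $T$. The last factor lies in $[\min\kappa,\max\kappa]$.

**Lemma 3.1.**

*(a) The $h_T$ are the finite-dimensional densities of a stationary series satisfying (ii).*

*(b) Any $N_l$ consecutive variables $u_{l,t}$, taken modulo 1, are independent with density $1+\eta_l\cos2\pi u$.*

*(c) For $j\ge2$, $\phi(j)\le\max\kappa\sum_{l:L_l\ge j}L_l\,EH_{l,0}$. If $L_l=N_l+M_l+1$ for all $l$, the series is 1-dependent.*

*(d) For $d\ge L_l$ and $x=(x_{t-d},\dots,x_{t-1})$,*

$$|m_d(x)-g(\theta_{l,t})|\le1-H_{l,t}+\sum_{j<l}H_{j,t}+\frac{\max\kappa+\max|\kappa'|}{A}.$$

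We shall take $\omega_l$ close to $1/r_n$. The neighbors of a typical vector then lie slightly nearer to the crests of the ripples than the vector itself does. The function $H_l$ detects this: it is near 0 at the current vector and near 1 at its neighbors. The successors of the neighbors therefore follow a seasonal rule of lag $L_l$ which the series almost never follows. Windows of length at most $L_l$ contain no switch of this level, so distances in these dimensions do not reveal the rule.

## 4 Conclusion

Mixing and smoothness do not justify a prescribed growing embedding dimension. For exponential weights and finite entropy rate, averaging over a fixed proportion of the dimensions gives consistency throughout the range $d_n=o(\log n)$. A fixed proportion is also necessary when $d_n=O(\log(1/r_n))$.

We have not settled whether averaging suffices for uniform weights, or whether the criterion remains exact for larger $d_n$. The lower bound does not concern dimensions selected from the data.

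## APPENDIX: Proofs

We write $r=r_n$ and $K(z)=\exp(-\|z\|^2/2r^2)$. The centered Gaussian density with covariance $s^2\mathrm{Id}$ is $\varphi_s$.

### Two lemmas on exponential weights

Put $D=d_n+1$, $n'=n-D$ and $Z^d_t=(X_{t+1},\dots,X_{t+d})$. By stationarity, in dimension $d$ we may place the last observation at time $d$. The current vector is then $Z_0^d$, and the training vectors are $Z_s^d$ for $d-n\le s\le-1$.

All but at most $2D$ of these indices lie in $\mathcal T=\{s:D\le-s\le n'\}$. This set does not depend on $d$, and $Z^D_s$ is $\mathcal F_0$-measurable for $s\in\mathcal T$. Define

$$\Sigma^d_t=\sum_{s\in\mathcal T}K(Z^d_t-Z^d_{t+s}),\qquad \tilde m_d=\frac1{\Sigma_0^d}\sum_{s\in\mathcal T}K(Z^d_0-Z^d_s)X_{s+d+1}.$$

For $S=2^{-j}$, let $\bar h_d$ be the density that is constant on each dyadic cube $Q$ of side $S$ and gives it mass $P(Z_0^d\in Q)$.

**Lemma 4.1.** *Fix $S$ and $\alpha\in(0,1/5]$. For large $n$, all $1\le d\le D$ and all $\delta>0$,*

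$$P\Big(\Sigma^d_0\le\delta n'(e^{-\alpha}\sqrt{2\pi}\,r)^d\,\bar h_d(Z^d_0)\Big)\le2\delta+4D2^{-d}.$$

**Proof.** Let $z_1,\dots,z_J$ lie in a cube $Q$ of side $S$, and let $Q'$ be the concentric cube of side $Se^{\alpha/2}$. Once $r/S$ is small enough, depending only on $\alpha$, each $\varphi_{r/\sqrt2}(\cdot-z_i)$ has mass at least $e^{-\alpha d/4}$ in $Q'$. The Cauchy–Schwarz inequality on $Q'$ gives

$$\sum_{i,i'}\varphi_r(z_i-z_{i'})=\int\Big(\sum_i\varphi_{r/\sqrt2}(y-z_i)\Big)^2dy\ge J^2e^{-\alpha d}S^{-d}.$$

Thus $\sum_{i,i'}K(z_i-z_{i'})\ge bJ^2$, where $b=(e^{-\alpha}\sqrt{2\pi}\,r/S)^d$.

Apply this to the $J_Q$ times $t\in[1,n']$ for which $Z^d_t\in Q$ and $\Sigma_t^d\le\delta n'bP(Z_0^d\in Q)$. Any pair of these times at distance at least $D$ is counted in $\Sigma^d_t$ at the later time. Hence

$$bJ_Q^2\le2DJ_Q+2J_Q\,\delta n'bP(Z_0^d\in Q).$$

Summing the resulting bounds on $J_Q$ over the $S^{-d}$ cubes gives $\sum_QJ_Q/n'\le2\delta+2D/(n'bS^d)$. By stationarity, the expectation of the left side is the probability to be bounded. Finally $e^{-\alpha}\sqrt{2\pi}\ge2$, so (2.2) gives $n'bS^d\ge2^{d-1}$. ∎

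Since $P(\bar h_d(Z_0^d)\le\delta)\le\delta$, we deduce that, uniformly for $\sqrt D\le d\le D$,

$$P\big(\Sigma_0^d\le\delta^2n'(2r)^d\big)\le3\delta+o(1). \tag{4.1}$$

If $I<\infty$, then $X_{i+1}$ has a conditional density $F_i$ given $\mathcal F_i$, and $E\log F_i(X_{i+1})=I$. The product $p_d=\prod_{i=0}^{d-1}F_i(X_{i+1})$ is the conditional density of $Z_0^d$ given $\mathcal F_0$, evaluated at $Z_0^d$.

**Lemma 4.2.** *If $I<\infty$, then $E|m_{n,d}-\tilde m_d|\to0$ uniformly for $\sqrt D\le d\le d_n$.*

**Proof.** The indices outside $\mathcal T$ have total kernel weight at most $2D$. This is $o_P(\Sigma_0^d)$ by (4.1), which settles the case $k=n-d$.

Otherwise $k\ge n(\lambda_nr)^d\ge\lambda_n^d$. For fixed $B$, the event $\mathcal A=\{p_d\le e^{Bd}\}$ has probability at least $1-(I+1)/B$, because $E(\log p_d)_+\le dI+1$. For $\psi\ge0$, conditioning on $\mathcal F_0$ gives

$$E\Big[1_{\mathcal A}\sum_{s\in\mathcal T}\psi(Z_0^d-Z_s^d)\Big]\le ne^{Bd}\int\psi.$$

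Put $\rho=r\sqrt{\lambda_nd}$. On $\mathcal A$, the expected number of these vectors within distance $\rho$ of $Z_0^d$ is at most $n(e^B\sqrt{2\pi e\lambda_n}\,r)^d=o(k)$. The expected kernel weight of the others is at most $n(2\sqrt\pi\,e^{B-\lambda_n/4}r)^d=o(nr^d)$.

Also $2D=o(k)$. So on $\mathcal A$, apart from an event of vanishing probability, all vectors of rank above $k$ lie beyond distance $\rho$. By (4.1), their total weight is $o_P(\Sigma_0^d)$. Let $B\to\infty$. ∎

### Proof of Theorem 2.1

Fix $\alpha\in(0,1/5]$ and $\delta\in(0,1)$. The chain rule gives $E\log\bar h_D(Z_0^D)=\sum_{i=0}^{D-1}I_{S,i}$. Here $I_{S,i}\ge0$ is the divergence defining $I$, restricted to the dyadic cells of $X_{1-i},\dots,X_1$. It increases to $I$ as $S\downarrow0$ and $i\uparrow\infty$.

We can therefore fix $S$ so that $E\log(p_D/\bar h_D(Z_0^D))\le\alpha D$ for large $n$. Since $E[\bar h_D(Z_0^D)/p_D]\le1$,

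$$E\big(\log(p_D/\bar h_D(Z_0^D))\big)_+\le\alpha D+1. \tag{4.2}$$

Let $q_d(x)=|\mathcal T|^{-1}\sum_{s\in\mathcal T}\varphi_r(x-Z_s^d)$ and $q_0=1$. For $0\le d<D$,

$$\hat F_d(y)=q_{d+1}(Z_0^d,y)/q_d(Z_0^d)$$

is an $\mathcal F_d$-measurable probability density. For $d\ge1$ it is a Gaussian mixture with mean $\tilde m_d$.

Put $A_d=\int(F_d\hat F_d)^{1/2}\in(0,1]$. By successive conditioning,

$$\prod_{d=0}^{D-1}\frac1{A_d}\Big(\frac{\hat F_d(X_{d+1})}{F_d(X_{d+1})}\Big)^{1/2}=\Big(\frac{q_D(Z_0^D)}{p_D}\Big)^{1/2}\prod_{d=0}^{D-1}\frac1{A_d}$$

has expectation one. It is thus at most $1/\delta$ with probability at least $1-\delta$. Lemma 4.1 gives $q_D(Z_0^D)\ge\delta e^{-\alpha D}\bar h_D(Z_0^D)$ with probability at least $1-2\delta-o(1)$. When both bounds hold,

$$\sum_{d<D}(1-A_d)\le-\sum_{d<D}\log A_d\le\frac12\log\frac{p_D}{\bar h_D(Z_0^D)}+\frac{\alpha D}2+\frac32\log\frac1\delta.$$

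By (4.2), $\limsup D^{-1}\sum_{d<D}E(1-A_d)\le\alpha+3\delta$. As $\alpha$ and $\delta$ are arbitrary, this average tends to zero.

The total variation distance between $F_d$ and $\hat F_d$ is at most $\sqrt{2(1-A_d)}$. Clipping to $[0,1]$ changes the mean of $\hat F_d$ by at most $r$. Hence

$$|\tilde m_d-E[X_{d+1}\mid\mathcal F_d]|\le\sqrt{2(1-A_d)}+r.$$

Lemma 4.2 now gives (2.3), since the dimensions below $\sqrt D$ form a vanishing proportion. The last assertion follows from Jensen's inequality. ∎

### Proof of Lemma 3.1

(a) Expand $h_T$ into products of terms. Each product contains at most one switch for each time. In its Fourier expansion in a variable $x_s$, all coefficients respect the multiplicities. Indeed, $u_{l,t}$ occurs only in its own ripple and, with degree one, in switches at the next $N_l$ times.

Suppose a product contains a switch $(l,t)$ whose support contains $s$. Every Fourier term then has a nonzero coefficient on the frequency $1$ if $t=s$, and on $b_{l,t-s}$ otherwise. No other factor uses that frequency at site $s$. By (S), the product integrates to zero in $x_s$.

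If there is no such switch but some ripple $(l,t)$ involves $s$, the same argument applies to $\omega_l$ or $a_{l,t-s}$. The remaining products are those of $h_{T\setminus\{s\}}$.

The $h_T$ are thus consistent, positive and shift invariant, and $h_{\{t\}}=1$. Kolmogorov's extension theorem gives (a). Moreover, $f_t^T$ is the conditional density of $X_t$ given the earlier sites of $T$.

(b) On the $N_l+M_l$ sites involved, the density is $\prod_t(1+\eta_l\cos2\pi u_{l,t})$ times the density built from the lower levels. The latter has degree less than $\omega_l$ in each variable.

In a nontrivial integer combination of the $u_{l,t}$, the latest variable involved has a frequency that is a nonzero multiple of $\omega_l$. So under the lower-level density the $u_{l,t}$ are independent and uniform modulo 1. This gives (b).

(c) Let $T^-\subset(-\infty,0]$ and $T^+\subset[j,\infty)$ be finite intervals, and let $T$ be their union. A term supported in $T$ and meeting both parts must be a switch with $t-L_l\le0$ and $[t-N_l-M_l,t]\subset T^+$. Level $l$ has at most $L_l$ of these. It has none if $L_l<j$ or $L_l=N_l+M_l+1$.

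By (S), the product of the ripple factors at time $t$ integrates to one in $x_t$. Thus $\int|f_t^T-f_t^{T^+}|\,dx_t\le\max\kappa\sum H_{l,t}$, where the sum is over these switches at time $t$.

Couple the conditional law on $T^+$ given $T^-$ with the marginal law on $T^+$, one site at a time. The probability of a disagreement is at most the sum of the expectations of these bounds under the marginal law. This is uniform in the conditioning and in the intervals, which proves (c).

(d) As a function of $x_t$, the product $R$ of the ripple factors has period $1/A$. By (S), $R$ and each $R\,\kappa(\cdot-\theta_{j,t})$ are probability densities. The density $f_d$ is a mixture of them, with weight $G_{l,t}\ge H_{l,t}-\sum_{j<l}H_{j,t}$ on the $l$-th.

By periodicity, the mean of this component differs from $g(\theta_{l,t})$ by at most $1/A$ times the Lipschitz constant of $y\kappa(y-\theta_{l,t})$ on $[0,1]$. ∎

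### Proof of Theorem 2.2

It suffices to obtain the bound $1/6-8\varepsilon$ for small $\varepsilon$. For exponential weights we may take $k=n-d$, by Lemma 4.2 applied to the final series.

**1. Constants.** Choose $\kappa$ with $V\ge1/12-\varepsilon$. Then choose $A$ so that the last term in Lemma 3.1(d) is at most $\varepsilon$. We shall take $\eta_l\le2^{-l}/20$. By (3.1), condition (iii) holds, and

$$c^d\le h_d\le C^d \tag{4.3}$$

with $c,C>0$ depending only on $\kappa$. Let $C_0\ge1$ be a constant, depending only on $\kappa$ and $\gamma$, to be specified in step 4.

Let $Y$ have density proportional to $(1+\eta\cos y)\varphi_\sigma(y-z)$, and put $\zeta=e^{-\sigma^2/2}$. Direct integration gives

$$\Psi_\sigma(z):=E\cos Y=\frac{\zeta\cos z+\frac\eta2(1+\zeta^4\cos2z)}{1+\eta\zeta\cos z}.$$

Expanding in $\eta$, uniformly in $\sigma$,

$$\frac1{2\pi}\int_0^{2\pi}\Psi_\sigma(z)(1+\eta\cos z)\,dz=\frac\eta2+\frac\eta2\zeta(1-\zeta)+O(\eta^2). \tag{4.4}$$

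Let $\beta>0$ be the minimum of $\zeta(1-\zeta)$ for $\sigma\in\mathcal S=[2\pi/C_0,4\pi C_0]$. Take each $\eta_l$ so small that (4.4) is at least $\eta_l/2+3\beta\eta_l/8$. Put $\tau_l=\eta_l/2+\beta\eta_l/8$ and $c_l=\beta^2\eta_l^2/128$.

By Lemma 3.1(b), $EH_{l,0}$ is a tail probability for independent signs of mean $\eta_l/2$. Hoeffding's inequality gives

$$EH_{l,0}\le e^{-c_lN_l}. \tag{4.5}$$

**2. Choice of level $l$.** Suppose that the lower levels and a sample size $n_{l-1}$ have been fixed, with $n_0=0$. Set $M_l=n_{l-1}+1$. Let $n\to\infty$ along a subsequence realizing (2.4), and put

$$L=L_l=d_n-W_n+1,\qquad N=N_l=\lceil K_l(W_n+\log d_n)\rceil.$$

The constant $K_l$ is chosen so large that

$$d_n^{\,l+1}\Lambda^{2W_n}e^{-c_lN}\to0. \tag{4.6}$$

Then $N+M_l<L$ for large $n$. Choose the $b_{l,i}$ and $a_{l,i}$ as small as Section 3 permits. They are $e^{O(N)}=r^{-o(1)}$, and also $d_n=r^{-o(1)}$. For large $n$ we can therefore choose an admissible $\omega_l\in[1/r,2/r]$.

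We shall eventually stop at a large $n=n_l$. The higher levels then have no effect on the law of $X_1,\dots,X_{n+1}$, so we ignore them. All estimates below are uniform for $L\le d\le d_n$. The symbols $H_j$ and $\theta_l$ refer to the time just after the vector considered.

Call $x\in[0,1]^d$ *good* if the ball $B(x,d_nr)$ lies in the cube, $h_d(x)\ge1/d$, and

$$\frac1N\sum_{t}\Psi_\sigma(2\pi u_{l,t}(x))\ge\frac{\eta_l}2+\frac{\beta\eta_l}4\quad\text{for all }\sigma\in\mathcal S, \tag{4.7}$$

where the sum is over the last $N$ positions. The first two conditions fail with probability at most $2d_n^2r+1/d$. The third holds with probability tending to one, by Lemma 3.1(b), (4.4) and the uniform law of large numbers on $\mathcal S$. Fix a good $x$.

**3. The density near $x$.** On $B(x,d_nr)$ we have

$$u_{l,t}(y)=v_t(y_t)+O(r^{1-o(1)}),\qquad v_t(y_t):=u_{l,t}(x)+\omega_l(y_t-x_t).$$

The function $\theta_l$ and each lower-level term vary by at most $r^{1-o(1)}$ on this ball. Put $\chi_t=1+\eta_l\cos2\pi v_t$, with $\chi_t=1$ at the first $M_l$ positions.

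The window contains fewer than $W_n$ switches of level $l$. Deleting one changes the density by a factor between $1/\Lambda$ and $\Lambda$. Consequently, on the ball,

$$h_d(y)=(1+o(1))\,c(x)\,U(y)\prod_t\chi_t(y_t),\qquad\Lambda^{-W_n}\le U\le\Lambda^{W_n}, \tag{4.8}$$

where $c(x)>0$ does not depend on $y$. Likewise $H_l=H^\circ+o(1)$ there, where $H^\circ$ is obtained from $H_l$ by replacing each $u_{l,t}$ with $v_t$.

Let $P_s$ be the product probability on $\mathbb R^d$ with density proportional to $\varphi_s(y-x)\prod_t\chi_t(y_t)$. By multilinearity, $E_sH^\circ$ is the probability that independent signs with means $\Psi_{2\pi\omega_ls}(2\pi u_{l,t}(x))$ have sum at least $\tau_lN$. By (4.7) and Hoeffding's inequality,

$$E_s(1-H^\circ)\le e^{-c_lN}\qquad(r/C_0\le s\le C_0r). \tag{4.9}$$

**4. The law of the neighbors.** We define a probability $\pi$ for each type of weights, and show that $\int(1-H_l)\,d\pi\to0$.

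*a) Exponential weights.* Let $\pi(dy)=K(x-y)h_d(y)\,dy/e(x)$, where $e(x)$ is the normalizing constant.

The density $\varphi_r(\cdot-x)$ gives mass at most $2^{d/2}e^{-d_n^2/4}$ to the complement of $B(x,d_nr)$. By (4.3), this complement has mass $o(1)$ under $\pi$. The same is true under $P_r$. Thus (4.8), (4.9) and (4.6) give

$$\int(1-H_l)\,d\pi\le o(1)+2\Lambda^{2W_n}e^{-c_lN}=o(1).$$

Comparing (4.8) at $y$ and at $x$, and using $W_n=o(d)$, we also get

$$e(x)\ge\tfrac12h_d(x)\Lambda^{-2W_n}\Big(\tfrac{19}{21}\sqrt{2\pi}\,r\Big)^d\ge(2r)^d. \tag{4.10}$$

*b) Comparable weights.* Let $\pi$ be the law of $\underline X_0$ conditioned on a ball $B(x,\rho)$ whose probability lies in $[\varepsilon k/(\gamma n),2k/n]$. By (4.3) and the formula for the volume of a ball, $\rho/(r\sqrt d)$ lies, for large $n$, between positive constants depending only on $\kappa$ and $\gamma$.

Under $P_s$, the density of each $(y_t-x_t)/s$ is within a factor $21/19$ of the standard Gaussian density. By continuity we can choose $s$ with $E_s\|y-x\|^2=\rho^2$. Then $s\in[r/C_0,C_0r]$ for a constant $C_0$ depending only on $\kappa$ and $\gamma$. This specifies $C_0$.

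The independent variables $(y_t-x_t)^2/s^2$ have variances bounded below and third moments bounded above. The Berry–Esseen theorem therefore gives an absolute constant $C_1$ such that, for large $d$,

$$P_s\big(\rho^2-C_1s^2\le\|y-x\|^2\le\rho^2\big)\ge d^{-1/2}.$$

Undoing the Gaussian tilt, we obtain

$$\frac{\int_{B(x,\rho)}(1-H^\circ)\prod_t\chi_t}{\int_{B(x,\rho)}\prod_t\chi_t}\le e^{C_1/2}\sqrt d\;E_s(1-H^\circ).$$

Since $\rho<d_nr$, (4.8), (4.9) and (4.6) again give $\int(1-H_l)\,d\pi=o(1)$.

In both cases, Lemma 3.1(d) yields

$$\Big|\int m_d\,d\pi-g(\theta_l(x))\Big|\le\Delta(x)+o(1),\qquad\Delta(x):=\varepsilon+\sum_{j<l}H_j(x). \tag{4.11}$$

**5. The sample.** By (3.1), sets of sites at distance greater than $L$ are independent. Remove the last $2d_n$ training pairs $(\underline X_t,X_{t+1})$. The remaining pairs are independent of $\underline X_n$. The sum over them of any $[0,1]$-valued function has variance at most $5d_n$ times its mean. We condition on $\underline X_n=x$, with $x$ good.

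For exponential weights, (4.10) gives $ne(x)\ge2^d$, and $2^d/d_n\to\infty$. The removed pairs are therefore negligible. Chebyshev's inequality, applied to the numerator and the denominator, gives $m_{n,d}=\int m_d\,d\pi+o_P(1)$.

For comparable weights, consider the balls centered at $x$ with probabilities $i\varepsilon k/(\gamma n)$, for $1\le i\le2\gamma/\varepsilon$. Since $d_n=o(k)$, in each of them the number of training vectors and the sum of their successors are within $o_P(k)$ of $n$ times the corresponding expectations for one pair.

Compare the first $j$ neighbors with the largest of these balls containing at most $j$ vectors, or with the empty set if there is none. By (4.11), uniformly for $j\le k$,

$$\Big|\sum_{i\le j}\big(X_{(i)+1}-g(\theta_l(x))\big)\Big|\le j\Delta(x)+\frac{\varepsilon k}\gamma+o_P(k).$$

Multiply by $w_j-w_{j+1}\ge0$, with $w_{k+1}=0$, and sum over $j$. Since $kw_1\le\gamma$, we get

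$$|m_{n,d}-g(\theta_l(x))|\le\Delta(x)+\varepsilon+o_P(1).$$

By (4.5) and (4.6), we may require at each level that

$$L_l^{\,l+1}EH_{l,0}\le\varepsilon2^{-l}. \tag{4.12}$$

Then $E\Delta(\underline X_n)\le2\varepsilon$. The variable $\theta=\theta_{l,n+1}$ is the same for all $d\ge L$. For both types of weights, it follows that

$$E|\bar m_n-g(\theta)|\le3\varepsilon+o(1). \tag{4.13}$$

**6. The forecast error.** The density on $[n+1-L,n+1]$ contains exactly one switch of level $l$. Deleting it changes the density in $L^1$ by at most $\max\kappa\cdot EH_{l,0}=o(1)$. The one-dimensional marginals remain uniform, by the proof of Lemma 3.1(a).

After this deletion, the frequency $b_{l,L}$ is unused at the oldest site. By (S), integration over that site removes all nonconstant harmonics of $g(\theta)$ and $g(\theta)^2$. Hence

$$E(X_{n+1}-g(\theta))^2=\tfrac1{12}+V+o(1).$$

All variables lie in $[0,1]$, so (4.13) gives $E(X_{n+1}-\bar m_n)^2\ge1/6-8\varepsilon$ for a sufficiently large $n=n_l>n_{l-1}$. This completes the induction. Lemma 3.1(c) and (4.12) give condition (i), so the series is regular. ∎

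### Proofs of Corollaries 2.1 and 2.2

In Corollary 2.1, Theorem 2.1 shows that 3 implies 1, and 1 clearly implies 2. If 3 fails, then $W_n=o(d_n)$ along a subsequence. As $d_n=O(\log(1/r_n))$, condition (2.4) holds, and Theorem 2.2 shows that 2 fails.

For Corollary 2.2, take $W_n=1$ and $r_n=n^{-1/(2p+d_n)}$. Then $\log d_n=o(\log(1/r_n))$ and $k=\lfloor nr_n^{d_n}\rfloor=\lfloor r_n^{-2p}\rfloor$, so $k/d_n\to\infty$. The weights are comparable and (2.4) holds. ∎

### Proof of Proposition 2.1

We follow the proof of Theorem 2.2 for exponential weights, with $C_0=1$ and different parameters.

Take all $\eta_l$ equal to one $\eta\le1/20$ that is small enough for the lower bound on (4.4), and write $c_*$ for the common value of $c_l$. Choose a nonconstant $\kappa$ with $\Lambda^2\le\min\{1.1,e^{c_*/2}\}$. Then $V>0$. Put $\varepsilon=V/10$ and choose $A$ as before.

At level $l$, put $M_l=n_{l-1}+1$. Fix $N=N_l$, independently of $n$, so that $e^{-c_*N/2}\le\varepsilon2^{-l}$ and (4.7) fails with probability at most $\varepsilon$. Put $L_l=N+M_l+1$, and choose the frequencies as in step 2. By Lemma 3.1, the series is 1-dependent and satisfies (ii).

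Let $n\to\infty$ and $\sqrt{d_n}\le d\le d_n$. Inequality (4.3) holds with constants depending on $l$, which suffices for the Gaussian tail bound in step 4a. Formula (4.8) holds with $d$ in place of $W_n$. The bound $e(x)\ge(2r)^d$ still follows, because $\frac{19}{21}\sqrt{2\pi}/1.1>2$.

The bound on $\int(1-H_l)\,d\pi$ needs a different argument. In the last factor of each $f_t^T$ in (3.1), replace every $u_{l,s}$ by $v_s$, and evaluate all other arguments at $x$. On $B(x,d_nr)$ this changes the density by a factor $1+o(1)$.

The resulting factor at time $t$ depends only on $y_{t-N},\dots,y_{t-1}$. So at most $N$ of these factors involve the last $N$ coordinates. Deleting them changes the normalized weighted density by a factor of at most $\Lambda^{2N}$. After the deletion, the last $N$ coordinates are independent of the others and distributed as under $P_r$. By (4.9),

$$\int(1-H_l)\,d\pi\le\Lambda^{2N}e^{-c_*N}+o(1)\le\varepsilon+o(1).$$

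Lemma 3.1(d) and step 5 now give $E|m_{n,d}-g(\theta)|\le4\varepsilon+o(1)$, where one $\varepsilon$ accounts for the failure of (4.7). Uniformly in $W_n$, the dimensions below $\sqrt{d_n}$ have vanishing weight in $\bar m_n$. Step 6 yields

$$E(X_{n+1}-\bar m_n)^2\ge\tfrac1{12}+V-8\varepsilon-\varepsilon\max\kappa-o(1)\ge\tfrac1{12}+\tfrac\varepsilon2$$

for a sufficiently large $n=n_l$. The optimal forecast has mean squared error at most $1/12$, so $\bar m_n$ is inconsistent. ∎
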